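# Quadratic Discriminant Analysis with a Distribution-Free Dimension Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ is proportional to the sample sizes, quadratic discriminant analysis (QDA) needs a bias correction. The known corrections are calibrated to populations with independent components. We ask for one that is valid for general populations, in the sense used by Yang and Cheng to justify their generalized QDA: the expected discriminant should favor the true class. No nontrivial score made of a smooth function of the sample Mahalanobis distance and a class intercept has this property. If leave-one-out distances are used instead, exactly one rule has it, namely a jackknife of the log-determinant. This rule strictly favors the true class for any two distinct populations with bounded densities and a logarithmic moment, at all sample sizes of at least $p+3$. In moderate dimension, under conditions on one-dimensional marginals only, its score is within $O(\sqrt p)$ of an oracle Student $t$ score. Under independent components we derive its limiting misclassification rate, which equals that of the generalized QDA in both the "easy" and the "hard" case. Outside that model its error can tend to zero while the generalized QDA, or QDA with known parameters, is no better than random guessing.

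## 1 Introduction

Two populations $F_1$ and $F_2$ on $\mathbb R^p$ are observed through independent training samples $X=(x_1,\dots,x_{n_1})$ and $Y=(y_1,\dots,y_{n_2})$, and a further observation $z$ must be assigned to one of them. QDA is the classical tool when the covariance matrices differ [1]. For large $p$, much of its theory assumes sparse or spiked parameters [6, 22], or gives up affine invariance by using diagonal or ridge estimates [2, 8].

Without such devices, the plug-in score has a bias of order $p$ when $p/n_k\to c_k\in(0,1)$. For normal populations the bias can be removed exactly [16], as was recently done in forecast verification too [15]. Yang and Cheng [25] removed it asymptotically for linear images of vectors with i.i.d. components. These corrections use constants computed from the Wishart or the Marchenko–Pastur law, so each is tied to a model.

Every rule below computes one score per class and chooses class 1 when its score is the smaller. Let $(\mu_k,\Sigma_k)$ be the mean and covariance of $F_k$, and let $|A|$ denote a determinant. The "optimal QDA" of [25] uses
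$$L_k^O(z)=D_k^0(z)+\log|\Sigma_k|,\qquad D_k^0(z)=(z-\mu_k)^T\Sigma_k^{-1}(z-\mu_k).$$
Let $S_k$ and $D_k$ be the sample versions of $\Sigma_k$ and $D_k^0$. The "generalized QDA" uses
$$L_k^G(z)=\Big(1-\frac p{n_k}\Big)D_k(z)+\log|S_k|-p\,l\Big(\frac p{n_k}\Big),\qquad l(c)=\frac{c-1}{c}\log(1-c)-1. \tag{1.1}$$
The misclassification rate $R$ of a rule is the average of its two error probabilities.

Section 2.3 of [25] explains the success of (1.1) through the expected score differences
$$\mathcal E_{2|1}=\mathbb E[L_1(z)-L_2(z)\mid z\sim F_1],\qquad \mathcal E_{1|2}=\mathbb E[L_2(z)-L_1(z)\mid z\sim F_2]. \tag{1.2}$$
For the optimal QDA both are nonpositive, whatever the shapes of the populations. The generalized QDA inherits this asymptotically under independent components. A small departure from that model can break it. Take one normal class and one mixture of two normals with slightly different scales. Then (1.1) can send almost every observation to the normal class, although the optimal QDA is asymptotically perfect (Proposition 4.1).

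This raises the question of the paper. *Does QDA have a dimension correction that keeps the signs in (1.2) without a model for the populations?* We show that it does, at finite sample sizes, and that the correction is unique in a natural class (Theorems 2.2 and 2.3). We then determine how it classifies in moderate dimension (Theorems 3.1 and 3.2).

Several ingredients come from earlier work. The sign requirement corresponds to a fair, proper scoring rule [10, 13]. Such rules are known to arise from concave functionals [13], and they obey a degree constraint when computed from samples [11]. The functional here is $F\mapsto\mathbb E_F\log|S|$. The closest concavity result that we know concerns powers of expected squared simplex volumes, which depend on $F$ only through its covariance [20]. Proving concavity by freezing all but two points is a device from [5].

On the random matrix side, deterministic equivalents usually require quadratic forms to concentrate, possibly given a latent scale or label [3, 4, 7]. Our Theorem 2.1 does not. Its fixed point equation also appears in [18], for row sampling with many more rows than columns. Its proof is a discrete form of the method of characteristics [23], and resembles the barrier argument of [24].

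Section 2 constructs and characterizes the rule. Section 3 treats misclassification rates, and Section 4 gives two examples. Proofs are in Appendix A.

## 2 Methodology – Swap In the New Observation

Throughout, $n=\min(n_1,n_2)$ and $d=p+1$. We write $O_1(a)$ and $O_2(a)$ for random variables whose $L^1$ and $L^2$ norms are $O(a)$. Each result states which of the following conditions it uses.

**Condition 2.1** [Population]. For $x\sim F_k$, we have $\mathbb E\log(1+\|x\|)<\infty$ and $\sup_{\mathcal H}\mathbb E\log^-\operatorname{dist}(x,\mathcal H)<\infty$, where $\mathcal H$ ranges over affine hyperplanes.

**Condition 2.2** [Dimensionality]. $p/n_k\to c_k\in(0,1)$ for $k=1,2$.

**Condition 2.3** [Marginals]. There is a constant $K$ such that, for $x\sim F_k$ and every unit vector $v$, the variable $v^T\Sigma_k^{-1/2}(x-\mu_k)$ has fourth moment at most $K$ and a density bounded by $K$.

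**Condition 2.4** [Independent components]. $F_k$ is the law of $\mu_k+\Sigma_k^{1/2}x^0$. The components of $x^0$ are i.i.d. from a fixed standardized law with a finite fourth moment and a bounded density. The eigenvalues of $\Sigma_k$ are bounded away from $0$ and $\infty$.

**Remark 2.1.** A bounded density and a logarithmic moment imply Condition 2.1, since then $\mathbb P\{\operatorname{dist}(x,\mathcal H)\le t\}\le\mathbb P\{\|x\|>t^{-1/(2p)}\}+C\sqrt t$ for $t\le1$. Condition 2.3 allows dependent coordinates and a Mahalanobis norm that does not concentrate. Condition 2.4 is the model of [25] with a bounded density added. It implies Condition 2.3; see Section A.1.

### 2.1 Dimension distortion for general populations

Consider one sample $x_1,\dots,x_n$ from one population $F$, with covariance matrix $S$ and squared Mahalanobis distance $D(z)$. Put
$$u_i=\binom1{x_i},\qquad w=\binom1z,\qquad W=\sum_{i=1}^nu_iu_i^T,\qquad W_i=W-u_iu_i^T.$$
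Then
$$|W|=n(n-1)^p|S|,\qquad q:=w^TW^{-1}w=\frac1n+\frac{D(z)}{n-1}. \tag{2.1}$$
For a positive definite $d\times d$ matrix $V$, let
$$\ell(z)=n\log\Big(1+\frac{w^TV^{-1}w}{n}\Big)+\log|V|. \tag{2.2}$$
From now on $V$ is any minimizer of $\mathbb E\ell(x_1)$. It exists by Lemma A.2, and it satisfies
$$V=\mathbb E\,\frac{u_1u_1^T}{1+u_1^TV^{-1}u_1/n}. \tag{2.3}$$

To interpret $\ell$, follow [14] and write $w^TV^{-1}w/n=\gamma+(1+\gamma)(z-m)^TA(z-m)$. Then
$$\ell(z)=n\log\{1+(z-m)^TA(z-m)\}-\log|A|+(n-p)\log(1+\gamma)-\log\gamma-d\log n.$$
The best $\gamma$ does not depend on $F$. Up to a constant depending on $(n,p)$, the function $-\ell/2$ is therefore the log-density of the Student $t$ law with $n-p$ degrees of freedom that best fits the population.

**Theorem 2.1.** *Let $F$ satisfy Condition 2.3, let $p/n\le c_0<1$, and let $n$ be large. Uniformly in $w\in\mathbb R^d$,*
$$n\,w^TW^{-1}w=w^TV^{-1}w\,\{1+O_2(n^{-1/2})\}, \tag{2.4}$$
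*and the same holds with $W_i$ in place of $W$. Moreover,*
$$\log|S|=\mathbb E\ell(x_1)-p+O_1(\sqrt n). \tag{2.5}$$
*The constants depend only on $K$ and $c_0$.*

Under independent components, $V$ is close to $(1-p/n)\,\mathbb Eu_1u_1^T$, which recovers the constants in (1.1). In general $V$ depends on the whole population, and the distortion is not a scalar.

### 2.2 A jackknife version of QDA

Replace $x_i$ by $z$, and let $\rho_i$ be the factor by which $|S|$ changes. Write $h_i=u_i^TW^{-1}u_i$ and $q_i=u_i^TW^{-1}w$. The exchange formula of optimal design [9] gives
$$\rho_i=\frac{|W_i+ww^T|}{|W|}=\frac{1+w^TW_i^{-1}w}{1+u_i^TW_i^{-1}u_i}=(1-h_i)(1+q)+q_i^2. \tag{2.6}$$
We define
$$L(z;x_1,\dots,x_n)=\log|S|+\sum_{i=1}^n\log\rho_i. \tag{2.7}$$
One matrix inversion suffices to compute it.

Let $L_k^{[m]}(z)$ be the average of (2.7) over all subsamples of size $m$ from class $k$. The **jackknife QDA** uses the scores $L_k^J=L_k^{[n]}$. No averaging is needed when $n_1=n_2$. The resulting rule is affine invariant.

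The link with (1.1) is an identity. Let $\phi(t)=t-1-\log t$. Since $\sum h_i=d$ and $\sum q_i^2=q$, formula (2.6) gives $\sum(\rho_i-1)=(n-p)q-d$. Hence
$$L=\log|S|+(n-p)q-d-\sum_{i=1}^n\phi(\rho_i),\qquad (n-p)q=\frac{n-p}{n-1}D(z)+1-\frac pn. \tag{2.8}$$
Thus the generalized QDA is essentially the linearization of (2.7), and its scaling factor appears without any appeal to a limit law. For fixed $p$ and finite second moments, $\max_ih_i\to0$ as $n\to\infty$. The last sum in (2.8) then tends to zero, and $L+p$ converges to the optimal score.

### 2.3 Sign-correctness and uniqueness

**Definition 2.1.** Let $s_1(z;X)$ and $s_2(z;Y)$ be scores, each symmetric in its training points. They are *sign-correct* on a class of distributions if, for all $F_1,F_2$ in the class, they are integrable and both differences in (1.2) are nonpositive.

**Theorem 2.2.** *Let Condition 2.1 hold, let $p+3\le m\le n$, and let $F_1\ne F_2$. Then the scores $L_1^{[m]},L_2^{[m]}$ satisfy*
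$$\mathcal E_{2|1}<0\qquad\text{and}\qquad\mathcal E_{1|2}<0.$$
*Equivalently, $\Psi_m(F)=\mathbb E_F\log|S|$, computed from $m$ observations, is strictly concave in $F$.*

Both differences vanish if $F_1=F_2$. No mean or covariance needs to exist. The inequalities are strict even when the two populations share their first two moments, in which case the optimal QDA cannot separate them.

For the converse, let $\mathcal P_0$ be the class of laws with bounded, compactly supported densities. Consider scores of the form
$$s_1(z;X)=\binom{n_1}{r}^{-1}\sum_{\#I=r}g\big(D(z;X_I)\big)+g_0(X). \tag{2.9}$$
Here $D(z;X_I)$ is computed from the subsample $X_I$, the function $g$ is in $C^1[0,\infty)$, and $g_0$ is any symmetric statistic. Each term is assumed integrable on $\mathcal P_0$.

**Theorem 2.3.** *Let $p\ge2$ and $p+2\le r\le n_1$. Suppose that $s_1$ has the form (2.9), that $s_2$ is arbitrary, and that the pair is sign-correct on $\mathcal P_0$.*

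*(i) If $r\ge n$, then $s_1$ and $s_2$ equal the same constant almost everywhere.*

*(ii) If $r<n$, there are constants $\lambda\ge0$ and $C$ such that $s_k=\lambda L_k^{[r+1]}+C$ almost everywhere, for $k=1,2$.*

Part (i), with $r=n_1$, rules out the sample QDA, the generalized QDA, the unbiased normal score [15, 16], the likelihood ratio rule [1] and the predictive rule [12]. None of them can be repaired by estimating a class intercept from that class's sample. Part (ii), with $r=n-1$, singles out the jackknife QDA. It also shows that averaging over subsamples of the larger class is forced.

**Remark 2.2.** Theorem 2.3 concerns rules that score each class from its own sample, as QDA does. It does not cover thresholds computed jointly from both samples. Also, sign-correctness is a statement about means and does not by itself bound the error rate.

## 3 Misclassification Rate Results

### 3.1 General populations

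Let $\ell_k$ be the function (2.2) for $F_k$, with the common sample size $n$. Let $R^\ell$ be the misclassification rate of the oracle rule with scores $\ell_1,\ell_2$.

**Theorem 3.1.** *Under Conditions 2.2 and 2.3 there is a constant $C$ such that, for large $p$,*
$$\sup_{z\in\mathbb R^p}\mathbb E\,\big|L_k^J(z)-\ell_k(z)+p\big|\le C\sqrt p,\qquad k=1,2.$$
*Consequently, for $z\sim(F_1+F_2)/2$ and every $t>0$,*
$$|R^J-R^\ell|\le\mathbb P\big\{|\ell_1(z)-\ell_2(z)|\le t\sqrt p\big\}+\frac{2C}t.$$

No relation between the two populations is assumed, and the eigenvalues of $\Sigma_k$ are unrestricted. The jackknife QDA matches a Student $t$ discriminant with known parameters whenever the margin of the latter is of larger order than $\sqrt p$. This is also the scale that separates the easy and hard cases in [25].

### 3.2 Comparison with the generalized QDA

Under independent components we can resolve the scale $\sqrt p$ itself. Let $\Lambda=\Sigma_1\Sigma_2^{-1}$ and
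$$T_p=\frac{\operatorname{tr}\Lambda-p-\log|\Lambda|+(\mu_1-\mu_2)^T\Sigma_2^{-1}(\mu_1-\mu_2)}{\sqrt p},\qquad \omega_p=\frac{(\operatorname{tr}\Lambda-p)^2}{2n\sqrt p}.$$
Define $\widetilde T_p$ by exchanging the classes, and put $\psi^2=\frac{2c_1}{1-c_1}+\frac{2c_2}{1-c_2}$.

**Theorem 3.2.** *Let Conditions 2.2 and 2.4 hold.*

*(i) If $T_p\to\infty$, then $R^J\to0$.*

*(ii) If $T_p,\widetilde T_p,\omega_p$ have finite limits $T,\widetilde T,\omega$, then*
$$R^J\to\frac12\Phi\Big(-\frac{T-\omega}{\psi}\Big)+\frac12\Phi\Big(-\frac{\widetilde T-\omega}{\psi}\Big).$$

By [25, Theorem 3.1], the limit of $R^G$ is the same expression with $\omega=0$. So $\omega$ is the exact cost of the distribution-free correction in this model.

In the hard case and the random guessing case of [25], only $O(\sqrt p)$ eigenvalues of $\Lambda$ differ from one. Then $\omega=0$ and nothing is lost. A cost arises only from an overall difference in scale of order $p^{-1/4}$. Jensen's inequality for $\phi$ shows that $\omega\le\max(c_1,c_2)\,T$ in all cases.

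**Remark 3.1.** The variance $\psi^2$ involves both full sample sizes, although the larger sample enters only through subsamples of size $n$. In contrast, averaging over disjoint groups increases the variance [25, Theorem S1.1].

## 4 Two Examples

The following examples lie outside the independent component model. We treat them analytically and report no simulations. Let $n_1=n_2=n$ and $p/n\to c\in(0,1)$, with $p$ even, and put $B=\operatorname{diag}(I_{p/2},-I_{p/2})$.

**Proposition 4.1.** *Let $F_1=N(0,I_p)$ and*
$$F_2=\tfrac12N\big(0,(1-\delta)e^{\epsilon B}\big)+\tfrac12N\big(0,(1+\delta)e^{\epsilon B}\big),\qquad\epsilon=\delta^{5/4}.$$
*For every sufficiently small fixed $\delta>0$,*
$$R^O\to0,\qquad R^J\to0,\qquad R^G\to\tfrac12.$$

All eigenvalues of $\Lambda$ stay away from one here, so the covariance matrices belong to the easy case of [25]. In the next example the jackknife QDA beats the optimal QDA.

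**Proposition 4.2.** *Let $\eta=p^{-1/8}$ and*
$$F_1=(1-\eta)N(0,I_p+\eta B)+\eta N\big(0,4I_p-(1-\eta)B\big).$$
*Define $F_2$ by replacing $B$ with $-B$. The two classes have the same mean and covariance, so $R^O=\frac12$. Nevertheless $R^J\to0$.*

## Appendix A Proof of the Main Results

### A.1 Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We use two results from the literature.

**(a)** If independent variables have densities bounded by $K$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2K$ [21, Theorem 1.2]. Hence Condition 2.4 implies Condition 2.3.

**(b)** Under Conditions 2.2 and 2.4,
$$\log|S_k|=\log|\Sigma_k|+p\,l(p/n_k)+O_P(1). \tag{A.1}$$
If in addition $T_p$ is bounded and $z\sim F_1$, then
$$p^{-1/2}(L_1^G-L_2^G)+T_p\xrightarrow{D}N(0,\psi^2). \tag{A.2}$$
Both statements appear in the proof of [25, Lemma 3.1], the first being taken from [19]. The constants $M_1,\dots,M_6$ there all equal one when $T_p$ is bounded.

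We also use the standard variance bound for quadratic forms. Let $z=\Gamma z^0+\delta$, with $z^0$ as in Condition 2.4 and $\|\Gamma\|\le C$. For any fixed symmetric matrix $A$,
$$\operatorname{Var}(w^TAw)\le C\|A\|_F^2+C\|\delta\|^2\|A\|^2. \tag{A.3}$$

In the next two lemmas, $F$ satisfies Condition 2.3 and is standardized. Thus $u=u_1$ has $\mathbb Euu^T=I_d$ and $\mathbb E(v^Tu)^4\le C\|v\|^4$. For $v=(a,b^T)^T$ with $\|v\|\ge\frac12$, and $s\le\frac18$,
$$\mathbb P(|v^Tu|\le s)\le\min\{2Ks/\|b\|,\ 16\|b\|^2\}\le Cs^{2/3}. \tag{A.4}$$
The first bound comes from the density. The second is trivial if $\|b\|>\frac14$, and follows from Chebyshev's inequality otherwise.

The first lemma is a lower tail bound of the kind studied in [17], here for every aspect ratio below one.

**Lemma A.1.** *Let $N\ge(1+\eta)d$ with $\eta>0$. There are $C,\gamma>0$, depending only on $K$ and $\eta$, such that for large $N$ and all $t>0$,*
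$$\mathbb P\Big\{\lambda_{\min}\Big(\frac1N\sum_{i\le N}u_iu_i^T\Big)\le t^2\Big\}\le(Ct^\gamma)^N.$$
*In particular, every fixed negative moment of this eigenvalue is bounded for large $N$.*

*Proof.* We may assume that $t$ is small. Fix a small $\delta>0$, and set
$$M=t^{-\delta},\qquad s=2t\sqrt{M/\delta},\qquad N'=(1-2\delta)N.$$
Call an index $i$ long if $\|u_i\|^2>Md$. By Markov's inequality and a union bound, more than $\delta N$ indices are long with probability at most $2^Nt^{\delta^2N}$.

Let $\mathcal A$ be the set of $v$ with $\frac12\le\|v\|\le\frac32$ such that $|v^Tu_i|\le s$ for at least $N'$ indices. Let $\upsilon_d$ be the volume of the unit ball in $\mathbb R^d$.

Suppose that at most $\delta N$ indices are long, and that $\sum(v_0^Tu_i)^2\le Nt^2$ for some unit vector $v_0$. Take $v$ uniform on the ball of radius $t$ around $v_0$. The sum of $(v^Tu_i)^2$ over the indices that are not long has mean at most $2NMt^2$. On half of the ball it is therefore at most $4NMt^2=\delta Ns^2$. These points lie in $\mathcal A$, so $\operatorname{vol}(\mathcal A)\ge t^d\upsilon_d/2$.

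On the other hand, put $j=(2N'+p-1)/3$. Use the first bound in (A.4) with exponent $j$ and the second with exponent $N'-j$. This gives $\mathbb P(v\in\mathcal A)\le C^Ns^j\|b\|^{1-p}$. Integrating over $v$ yields $\mathbb E\operatorname{vol}(\mathcal A)\le C^Ns^j\upsilon_d$.

By Markov's inequality, the supposed event has probability at most $C^Nt^{(1-\delta/2)j-d}$. The exponent is at least $\delta N$ when $\delta$ is small and $N$ is large. ∎

**Lemma A.2.** *If $d/n\le c_0<1$, a minimizer $V$ exists. Every minimizer satisfies (2.3) and $C^{-1}I\preceq V\preceq I$, where $C=C(K,c_0)$.*

*Proof.* Put $Q=V^{-1}/n$. By (A.4), $\mathbb E\log(1+u^TQu)\ge\log^+\lambda_{\max}(Q)-C$. Hence
$$n\mathbb E\log(1+u^TQu)-\log|Q|\ge(n-d)\log^+\lambda_{\max}(Q)+\log^-\lambda_{\min}(Q)-Cn.$$
So the minimum is attained. Stationarity gives (2.3), and therefore $V\preceq I$.

Let $y=u^TQu$ and $\theta=\mathbb Ey=\operatorname{tr}Q$. Multiplying (2.3) by $V^{-1}$ and taking traces gives
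$$\mathbb E\frac1{1+y}=1-\frac dn. \tag{A.5}$$
The variable $y$ is a convex combination of the variables $\theta(v^Tu)^2$, with $v$ running over unit eigenvectors of $Q$. By convexity,
$$1-\frac dn\le\sup_{\|v\|=1}\mathbb E\frac1{1+\theta(v^Tu)^2}.$$
By (A.4), the right side tends to zero as $\theta\to\infty$, uniformly in $p$. Thus $\theta\le C$. For unit $v$, the Cauchy–Schwarz and Hölder inequalities now give
$$v^TVv\ge\frac{(\mathbb E|v^Tu|)^2}{1+\theta}\ge\frac1{(1+\theta)\,\mathbb E(v^Tu)^4}\ge\frac1C.\qquad∎$$

To compute $V$ in examples, suppose that $u^TV^{-1}u/n=\Theta+O_2(n^{-1/2})$ for some variable $\Theta\ge0$. Then (2.3) and the fourth moment bound give
$$\Big\|V-\mathbb E\frac{uu^T}{1+\Theta}\Big\|=O(n^{-1/2}). \tag{A.6}$$
A perturbation of $V$ of this size changes $\ell(z)$ by $O(\sqrt n)$, uniformly in $z$.

### A.2 Proof of Theorem 2.1

The quantities $w^TW^{-1}w$, $w^TV^{-1}w$ and $|W|/|V|$ are invariant under linear changes of coordinates in $\mathbb R^d$. Standardize $F$, and then apply $V^{-1/2}$. By Lemma A.2, the fourth moment bound and Lemma A.1 remain valid. Now $V=I$, so
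$$\mathbb E\frac{uu^T}{1+\|u\|^2/n}=I. \tag{A.7}$$

**Step 1. An interpolation.** Define
$$M_j=\frac1n\sum_{i\le j}u_iu_i^T+\Big(1-\frac jn\Big)I,\qquad A_j=M_{j-1}-\frac In=M_j-\frac{u_ju_j^T}n,\qquad G_j=A_j^{-1}.$$
Thus $M_0=I$, $M_n=W/n$ and $A_n=W_n/n$. Let $\Omega_j$ be the event that $A_i\succeq\epsilon I$ for all $i\le j$. Both $G_j$ and $\Omega_j$ depend only on $u_1,\dots,u_{j-1}$.

Put $N=\lceil(n+d)/2\rceil$. Then $A_j\succeq(1-N/n)I$ for $j\le N$, and $A_j\succeq n^{-1}\sum_{i\le N}u_iu_i^T$ for $j>N$. By Lemma A.1, $\mathbb P(\Omega_n^c)\le e^{-n}$ for a small constant $\epsilon$.

**Step 2. Proof of (2.4).** Fix a unit vector $v$. On $\Omega_j$ we have $G_j-M_{j-1}^{-1}=G_j^2/n+O(n^{-2})$ in norm. On that event, the Sherman–Morrison formula gives
$$v^T(M_j^{-1}-M_{j-1}^{-1})v=\frac{\xi_j}n+O(n^{-2}),\qquad \xi_j=\mathbf 1_{\Omega_j}\Big[\|G_jv\|^2-\frac{(v^TG_ju_j)^2}{1+u_j^TG_ju_j/n}\Big].$$
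The fourth moment bound gives $\mathbb E\xi_j^2\le C$. Let $\mathbb E_{j-1}$ denote expectation given $u_1,\dots,u_{j-1}$. By (A.7),
$$\mathbb E_{j-1}\xi_j=\mathbf 1_{\Omega_j}\mathbb E_{j-1}\Big[(v^TG_ju_j)^2\Big(\frac1{1+\|u_j\|^2/n}-\frac1{1+u_j^TG_ju_j/n}\Big)\Big].$$
The difference in parentheses is at most $|\hat u_j^T(G_j-I)\hat u_j|$ in absolute value, where $\hat u_j=u_j/\|u_j\|$. Set
$$e_j=\sup_{\|v\|=1}\big\|\mathbf 1_{\Omega_j}\,v^T(G_j-I)v\big\|_{L^2}.$$
Since $\hat u_j$ is independent of $(G_j,\Omega_j)$, the Cauchy–Schwarz inequality yields $\|\mathbb E_{j-1}\xi_j\|_{L^2}\le Ce_j$.

On $\Omega_j$ we have $v^T(G_j-I)v=n^{-1}\sum_{i<j}\xi_i+O(n^{-1})$. Split each $\xi_i$ into a martingale difference and its conditional mean. This gives
$$e_j\le\frac C{\sqrt n}+\frac Cn\sum_{i<j}e_i.$$
By Gronwall's inequality, $e_j\le Cn^{-1/2}$ for all $j\le n$. Including the term $i=n$ gives the same bound for $v^T(M_n^{-1}-I)v$ on $\Omega_n$. The event $\Omega_n^c$ contributes a negligible amount, by the negative moments in Lemma A.1. This proves (2.4) for $W$ and $W_n$, and by symmetry for each $W_i$.

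**Step 3. Proof of (2.5).** Compare both $|M_j|$ and $|M_{j-1}|$ with $|A_j|$ to obtain
$$\log|M_n|=\sum_{j=1}^n\Big[\log\Big(1+\frac{u_j^TG_ju_j}n\Big)-\log\Big|I+\frac{G_j}n\Big|\Big].$$
By Step 2, on $\Omega_j$ the first term is $\log(1+\|u_j\|^2/n)+O_1(n^{-1/2})$. The second is $\operatorname{tr}G_j/n+O(n^{-1})=d/n+O_1(n^{-1/2})$. The event $\Omega_n^c$ is again negligible, because $\big|\log|M_n|\big|\le\operatorname{tr}M_n+\operatorname{tr}M_n^{-1}$.

The variables $\log(1+\|u_j\|^2/n)$ are i.i.d. with bounded variance. Hence
$$\log|W/n|=n\,\mathbb E\log(1+\|u\|^2/n)-d+O_1(\sqrt n).$$
Return to the original coordinates, where $\log|S|=\log|W/n|+O(1)$ by (2.1). This gives (2.5). ∎

### A.3 Proof of Theorem 2.2

**Step 1. Integrability.** Let $x_1,\dots,x_m$ be independent, each drawn from $F_1$ or $F_2$. Then
$$\prod_{j=2}^{d}\operatorname{dist}^2\big(x_j,\operatorname{aff}(x_1,\dots,x_{j-1})\big)=\det(u_1,\dots,u_d)^2\le|W|\le\Big(\sum_i\|u_i\|^2\Big)^d.$$
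Each of these affine hulls lies in a hyperplane. By Condition 2.1, $\log|W|$ is integrable, and any $d$ of the $u_i$ are almost surely linearly independent.

**Step 2. Reduction to a second derivative.** Put $\nu=F_1-F_2$ and $f(t)=\Psi_m(F_2+t\nu)$. This is a polynomial in $t$. For $z\sim F_1$, definition (2.7) gives $\mathbb EL_1^{[m]}=f(1)$ and $\mathbb EL_2^{[m]}=f(0)+f'(0)$. Therefore
$$\mathcal E_{2|1}=\int_0^1(1-t)f''(t)\,dt.$$
Let $U=\sum_{i\le m-2}u_iu_i^T$ be formed from draws from $F_2+t\nu$. It is almost surely invertible, because $m-2\ge d$. Write $u,u'$ for the augmented versions of $x,x'$. Then
$$f''(t)=m(m-1)\,\mathbb E\iint\log|U+uu^T+u'u'^T|\,\nu(dx)\,\nu(dx').$$

**Step 3. The sign.** Define $\vartheta(x)=U^{-1/2}u/\sqrt{1+u^TU^{-1}u}$, a point of the open unit ball. Then
$$|U+uu^T+u'u'^T|=|U|\,(1+u^TU^{-1}u)\,(1+u'^TU^{-1}u')\,\big\{1-\langle\vartheta(x),\vartheta(x')\rangle^2\big\}.$$
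Since $\nu$ has total mass zero, the logarithms of the first three factors integrate to zero. Expanding the last logarithm gives
$$f''(t)=-m(m-1)\,\mathbb E\sum_{j\ge1}\frac1j\Big\|\int\vartheta(x)^{\otimes2j}\,\nu(dx)\Big\|^2,$$
where the tensor norm is Euclidean. Termwise integration is valid because the terms $\langle\vartheta(x),\vartheta(x')\rangle^{2j}/j$ are nonnegative, with sum at most $\log(1+u^TU^{-1}u)$.

Suppose that the series vanishes for some invertible $U$. Attach an independent random sign to $\vartheta(x)$. The resulting bounded vector has the same moments under $F_1$ and $F_2$, and hence the same law. But $x$ is recovered from $\pm\vartheta(x)$ by multiplying by $U^{1/2}$ and dividing by the first coordinate. This would force $F_1=F_2$.

Thus $f''<0$ on $[0,1]$, which gives strict concavity and $\mathcal E_{2|1}<0$. Exchanging the classes gives $\mathcal E_{1|2}<0$. ∎

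### A.4 Proof of Theorem 2.3

We use polarization repeatedly. If a symmetric function has zero integral against $F^{\otimes m}$ for every $F\in\mathcal P_0$, then it has zero integral against any product $P_1\otimes\dots\otimes P_m$ of laws in $\mathcal P_0$. To see this, take $F=\sum\pi_iP_i$ and extract the coefficient of $\pi_1\cdots\pi_m$.

**Step 1. Both scores are derivatives of one functional.** Let $\sigma_k(G;F)$ be the mean of $s_k$ when $z\sim G$ and the sample comes from $F$. Extend it linearly in $G$. Sign-correctness with equal populations gives $\sigma_1(F;F)=\sigma_2(F;F)=:H(F)$. In general it gives $H(G)\le\sigma_k(G;F)$ for $k=1,2$.

Write $F^t=F+t(G-F)$. For $0<t<1$, the polynomial $\tau\mapsto\sigma_k(F^\tau;F^t)-H(F^\tau)$ is nonnegative on $[0,1]$ and vanishes at $\tau=t$. So its derivative vanishes there. By continuity, for all $t\in[0,1]$,
$$\frac d{dt}H(F^t)=\sigma_k(G-F;F^t),\qquad \sigma_k(G;F^t)=H(F^t)+(1-t)\frac d{dt}H(F^t). \tag{A.8}$$
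If $H(F^t)$ has degree $N\ge2$, then so does the right side of the second identity. Its left side has degree at most $n_k$. Therefore
$$\deg_tH(F^t)\le n. \tag{A.9}$$

**Step 2. A functional equation.** Put
$$A(a,b)=g\big(D(a;b,x_2,\dots,x_r)\big)-g\big(D(b;a,x_2,\dots,x_r)\big).$$
For $P,P'\in\mathcal P_0$, consider the polynomial $H\big(F+s(P-F)+t(P'-F)\big)$. By (A.8), its first partial derivatives are $\sigma_1(P-F;\cdot)$ and $\sigma_1(P'-F;\cdot)$, in which $g_0$ cancels. Equality of the mixed derivatives at the origin gives
$$\int A(a,b)\,(P-F)(da)\,(P'-F)(db)\,F(dx_2)\cdots F(dx_r)=0.$$
By bilinearity, we may replace $P-F$ and $P'-F$ by $P-P''$ and $P'-P''$, for any $P''\in\mathcal P_0$. Now polarize in $F$, and shrink all the laws to points, with $P''$ shrinking to the origin. By continuity and antisymmetry,
$$A(a,b)=A(a,0)-A(b,0) \tag{A.10}$$
whenever $x_2,\dots,x_r$ affinely span $\mathbb R^p$.

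**Step 3. The function $g$ is logarithmic.** Since $r-1\ge p+1$, we can choose $x_2,\dots,x_r$ with sum zero and $\sum x_ix_i^T=I_p$. Write $g(D)=\gamma\big(1+\frac1r+\frac D{r-1}\big)$, and set
$$\tau=\frac1{r-1},\qquad\alpha=1+\tau+\|a\|^2,\qquad\beta=1+\tau+\|b\|^2,\qquad t=1-\frac{(\tau+a^Tb)^2}{\alpha\beta}.$$
By (2.1) and the Sherman–Morrison formula, $A(a,b)=\gamma(\alpha t)-\gamma(\beta t)$. In particular, $A(a,0)$ depends only on $\|a\|$. By (A.10), $A(a,b)$ is then unchanged when $a$ is rotated.

For nonzero $a,b$ and $p\ge2$, such rotations move $t$ over a nondegenerate interval. Differentiating in $t$ gives $\chi(\alpha t)=\chi(\beta t)$, where $\chi(y)=y\gamma'(y)$. We make two choices.

- Take $\|b\|$ large and $a^Tb=-\tau$, so that $t=1$. It follows that $\chi$ is constant on $(1+\tau,\infty)$.
- Take $b=a/r$, the mean of $a,x_2,\dots,x_r$. Then $\beta t=1+1/r$, while $\alpha t=(1+1/r)\alpha/\beta$ sweeps out $(1+1/r,\,r^2+r)$. So $\chi$ is constant there too.

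The two intervals overlap. Hence $\gamma(y)=(r+1)\lambda\log y+\text{const}$ on its whole domain, for some $\lambda$.

The argument of $\gamma$ is the ratio of the determinants $|W|$ with and without the test point. The first identity in (A.8) therefore becomes $\frac d{dt}H(F^t)=\lambda\frac d{dt}\Psi_{r+1}(F^t)$. Thus $H=\lambda\Psi_{r+1}+C$.

**Step 4. The case $r<n$.** By (A.8) at $t=0$, the scores $s_k$ and $\lambda L_k^{[r+1]}+C$ have the same mean for all $F,G$. By polarization their difference integrates to zero over every box, so it vanishes almost everywhere. Theorem 2.2 forces $\lambda\ge0$.

**Step 5. The case $r\ge n$.** Put $N=r+1$, and suppose that $\lambda\ne0$. By (A.9), the coefficient of $t^N$ in $\Psi_N(F^t)$ vanishes. That is, $\int\log|W|\,d(G-F)^{\otimes N}=0$ for all $F,G\in\mathcal P_0$.

The multiples of such differences form the vector space of bounded, compactly supported functions with integral zero. Polarize on this space, and test against derivatives of bump functions. We obtain
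$$\frac{\partial^N\log|W|}{\partial\xi_1\cdots\partial\xi_N}=0\quad\text{wherever }|W|>0,$$
where $\xi_i$ is the first coordinate of $x_i$.

Fix the other coordinates in general position. Then $|W|$ is a positive multiple of $\xi^T\Pi\xi$, where $\Pi$ is an orthogonal projection of rank $N-p\ge3$ with no zero row. Multiply the displayed derivative by $(\xi^T\Pi\xi)^N$. The result is a polynomial that is congruent, modulo $\xi^T\Pi\xi$, to a nonzero multiple of $\prod_i(\Pi\xi)_i$.

So $\xi^T\Pi\xi$ divides a product of nonzero real linear forms. This is impossible, since a semidefinite form of rank at least two is irreducible over $\mathbb R$. Hence $\lambda=0$ and $H$ is constant. Part (i) follows from (A.8) and polarization. ∎

### A.5 Proof of Theorem 3.1

By the triangle inequality, it suffices to treat one sample of size $n$. Fix $w\neq0$ and put $y=n\,w^TW_i^{-1}w/(w^TV^{-1}w)$. Then
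$$\Big|\log(1+w^TW_i^{-1}w)-\log\Big(1+\frac{w^TV^{-1}w}n\Big)\Big|\le|\log y|\le|y-1|\Big(1+\frac1y\Big).$$
In coordinates where $V=I$, we have $1/y\le w^TW_iw/(n\|w\|^2)=O_2(1)$. By (2.4), the display is $O_1(n^{-1/2})$, uniformly in $w$. The same bound holds for $w=u_i$, which is independent of $W_i$.

Using (2.6) and (2.7), we get
$$L=\log|S|+\ell(z)-\frac1n\sum_{i=1}^n\ell(x_i)+O_1(\sqrt n).$$
The average equals $\mathbb E\ell(x_1)+O_2(\sqrt n)$, as in Step 3 of Section A.2. Now (2.5) proves the first claim. The second follows from Markov's inequality, applied conditionally on $z$. ∎

### A.6 Proof of Theorem 3.2

Standardize the training class. By (A.3), we may apply (A.6) with the constant $\Theta=\operatorname{tr}V^{-1}/n$. Together with (A.5), this gives
$$V=(1-d/n)I+O(n^{-1/2}). \tag{A.11}$$
The corresponding statement holds uniformly for all sample sizes between $n$ and $n_k$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Lambda$. They lie in a fixed compact subset of $(0,\infty)$, so
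$$\sqrt p\,T_p\asymp\sqrt p\,\widetilde T_p\asymp\sum_i(\lambda_i-1)^2+\|\mu_1-\mu_2\|^2. \tag{A.12}$$

**Part (i).** By Theorem 3.1 and (A.11),
$$L_k^J=n\log\{n-p+D_k^0(z)\}+\log|\Sigma_k|+C_{n,p}+O_P(\sqrt n),$$
with the same constant for both classes. Let $z\sim F_1$ and $\delta=\Sigma_2^{-1/2}(\mu_1-\mu_2)$. By (A.3),
$$D_1^0=p+O_P(\sqrt n),\qquad D_2^0=\operatorname{tr}\Lambda+\|\delta\|^2+O_P(\sqrt n+\|\delta\|).$$
Append $n-p$ ones to the $\lambda_i$, and let $\bar\lambda$ be the mean of these $n$ numbers. Then
$$L_2^J-L_1^J=\big(n\log\bar\lambda-\log|\Lambda|\big)+n\log\Big(1+\frac{\|\delta\|^2}{n\bar\lambda}\Big)+O_P(\sqrt n).$$
By strong concavity of the logarithm on compact intervals, the first term is at least
$$C^{-1}\sum_{i\le n}(\lambda_i-\bar\lambda)^2\ge C^{-1}(1-p/n)\sum_{i\le p}(\lambda_i-1)^2.$$
The second term is at least $C^{-1}\min(n,\|\delta\|^2)$. By (A.12), their sum is of larger order than $\sqrt n$. The case $z\sim F_2$ is symmetric.

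**Part (ii).** Fix a training class $k$, work in its standardized coordinates, and let $z$ come from either class. Put $\Delta=\mathbb Eww^T-I$. By (A.12), the vector $\delta$ in (A.3) has $\|\delta\|^2=O(\sqrt n)$, and $\|\Delta\|_*=O(n^{3/4})$. If $z\sim F_k$, then $\Delta=0$. Otherwise $\operatorname{tr}\Delta=\pm(\operatorname{tr}\Lambda-p)+O(\sqrt n)$.

For a sample of size $N\in[n,n_k]$, set $a_i=w^TW_i^{-1}w$ and $b_i=u_i^TW_i^{-1}u_i$. Given $W_i$, their means are $\operatorname{tr}\{W_i^{-1}(I+\Delta)\}$ and $\operatorname{tr}W_i^{-1}$. Evaluate these traces by applying (2.4) and (A.11) along an eigenbasis of $\Delta$. Bound the fluctuations by (A.3) and Lemma A.1. This gives
$$a_i=\frac{d+\operatorname{tr}\Delta}{N-d}+O_2(n^{-1/2}),\qquad b_i=\frac d{N-d}+O_2(n^{-1/2}). \tag{A.13}$$
We treat the three random terms of (2.8) in turn. All bounds are in $L^1$, so they survive averaging over subsamples.

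**Step 1. The remainder.** Take $N=n$. By (2.6), $\phi(\rho_i)=f(a_i,b_i)$, where
$$f(a,b)=\frac{1+a}{1+b}-1-\log(1+a)+\log(1+b).$$
Let $(a_0,b_0)$ be the two constants in (A.13). They are bounded and differ by $O(n^{-1/4})$, so $\nabla f(a_0,b_0)=O(n^{-1/4})$.

On $a,b\ge0$, the first-order Taylor remainder is at most $C\{(a-a_0)^2+(b-b_0)^2\}$. Indeed, $\frac{1+a}{1+b}=\frac{1+a_0}{1+b}+\frac{a-a_0}{1+b}$, and the functions $1/(1+t)$ and $\log(1+t)$ have bounded first and second derivatives on $[0,\infty)$. Hence
$$\sum_i\phi(\rho_i)=n\phi\Big(1+\frac{\operatorname{tr}\Delta}n\Big)+O_1(n^{1/4})=\sqrt p\,\omega_p\mathbf 1\{z\text{ is not from class }k\}+O_1(n^{1/4}).$$

**Step 2. The log-determinant.** Apply (A.13) with $\Delta=0$. The Efron–Stein inequality gives
$$\operatorname{Var}(\log|S|)\le\tfrac n2\,\mathbb E(\log\rho_1)^2\le\tfrac n2\,\mathbb E(a_1-b_1)^2=O(1).$$
With (A.1), this shows that $\log|S|=\log|\Sigma_k|+p\,l(p/n)+O_1(1)$ for each subsample of size $n$, in the original coordinates.

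**Step 3. The quadratic term.** Let $Q_N$ be the average of $(N-p)q$ over all subsamples of size $N$. We claim that $Q_n-Q_{n_k}=O_1(n^{1/4})$.

Deleting $u_i$ from a sample of size $N$ changes $q$ to $q+q_i^2/(1-h_i)$, and $1/(1-h_i)=1+b_i$. Since $\sum q_i^2=q$, the difference $Q_{N-1}-Q_N$ is the average, over subsamples of size $N$, of
$$\sum_i\beta_iq_i^2=w^TAw,\qquad A=W^{-1}\Big(\sum_i\beta_iu_iu_i^T\Big)W^{-1},$$
where
$$\beta_i=\frac{h_i-d/N}{1-h_i}=\Big(1-\frac dN\Big)(1+b_i)-1=O_2(n^{-1/2}).$$
Given the sample, $w^TAw$ has mean $\operatorname{tr}(A\Delta)+\operatorname{tr}A$. We bound the fluctuation and these two traces.

- The matrix with rows $u_i^TW^{-1/2}$ has orthonormal columns. So $\|A\|_F\le\|W^{-1}\|(\sum\beta_i^2)^{1/2}=O_1(n^{-1})$. By (A.3), the fluctuation is $O_1(n^{-3/4})$.
- For a fixed unit vector $v$, we have $|v^TAv|\le\sum_i|\beta_i|(u_i^TW_i^{-1}v)^2=O_1(n^{-3/2})$. Therefore $\operatorname{tr}(A\Delta)=O_1(n^{-3/2}\|\Delta\|_*)=O_1(n^{-3/4})$.
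- Put $\tilde h_i=h_i-d/N$, so that $\sum\tilde h_i=0$ and $|\tilde h_i|\le\min(1,|\beta_i|)$. Since $W^{-1}u_i=(1-h_i)W_i^{-1}u_i$,
$$\operatorname{tr}A=\sum_i\tilde h_i(1-h_i)\big(u_i^TW_i^{-2}u_i-\operatorname{tr}W^{-2}\big)-\operatorname{tr}W^{-2}\sum_i\tilde h_i^2.$$
 By interlacing, $|\operatorname{tr}W_i^{-2}-\operatorname{tr}W^{-2}|\le\|W_i^{-1}\|^2$. With (A.3), this gives $u_i^TW_i^{-2}u_i-\operatorname{tr}W^{-2}=O_2(n^{-3/2})$. By Lemma A.1, $\operatorname{tr}W^{-2}\le C/n$ outside an event whose contribution is exponentially small. Hence $\operatorname{tr}A=O_1(n^{-1})$.

Thus $Q_{N-1}-Q_N=O_1(n^{-3/4})$. Summing over the $O(n)$ values of $N$ proves the claim.

**Step 4. Conclusion.** By (2.1) and (A.1), $L_k^G=Q_{n_k}+\log|\Sigma_k|+O_P(1)$. Steps 1–3 therefore give
$$L_k^J=L_k^G+p\,l(p/n)-d-\sqrt p\,\omega_p\mathbf 1\{z\text{ is not from class }k\}+O_P(p^{1/4}).$$
For $z\sim F_1$, it follows from (A.2) that $p^{-1/2}(L_1^J-L_2^J)\xrightarrow{D}N(\omega-T,\psi^2)$. The other class is symmetric. ∎

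### A.7 Proofs of Propositions 4.1 and 4.2

All the populations are mixtures of centered normals whose covariance eigenvalues are bounded away from $0$ and $\infty$. So Condition 2.3 holds.

**Proposition 4.1.** Let $\zeta_k$ be the random scale of class $k$, so that $\zeta_1=1$ and $\zeta_2=1\pm\delta$. Let $\theta_k$ solve
$$\mathbb E\frac{\theta_k\zeta_k}{1+\theta_k\zeta_k}=c.$$
In standardized coordinates, apply (A.5) and (A.6) with $\Theta=\zeta_k\operatorname{tr}V^{-1}/n$. Up to $o(1)$ in norm, $V$ is block diagonal with lower block $(c/\theta_k)I_p$.

Put $f(\theta,s)=\log(1+\theta s)-c\log\theta$ and $r_k=D_k^0(z)/p$. Note that $|\Sigma_1|=|\Sigma_2|=1$. Up to constants common to both classes and $o_P(1)$ terms, Theorems 3.1 and 2.1 give
$$L_k^J/n=f(\theta_k,r_k),\qquad L_k^G/n=(1-c)\theta_kr_k+\mathbb Ef(\theta_k,\zeta_k).$$
If $z$ has scale $\zeta$, then $r_k\to\zeta$ for its own class and $r_k\to\zeta\cosh\epsilon$ for the other. Thus $R^O\to0$.

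A Taylor expansion gives $\theta_1=c/(1-c)$ and $\theta_2=\theta_1+c^2\delta^2/(1-c)+O(\delta^3)$. At $(\theta_1,1)$ we have $\partial_\theta f=0$, $\partial_sf=c$ and $\partial_s^2f=-c^2$. Hence $f(\theta_2,s)-f(\theta_1,s)=O(\delta^3)$ for $s=1+O(\delta)$.

In the limit, the wrong class's value of $L^J/n$ therefore exceeds the true class's by $c\delta^{5/2}/2+O(\delta^3)>0$. So $R^J\to0$.

For either class of $z$, the limit of $(L_2^G-L_1^G)/n$ is $c^2\delta^2-c^2\delta^2/2+O(\delta^{5/2})>0$. The generalized QDA thus chooses class 1 with probability tending to one. ∎

**Proposition 4.2.** Both classes have mean zero and covariance $(1+3\eta)I_p$. Let $C'=I_p+\eta B$ and $C''=4I_p-(1-\eta)B$. For class 1, (A.6) holds with $\Theta$ equal to
$$\theta'=\tfrac1n\operatorname{tr}\{V_1^{-1}\operatorname{diag}(1,C')\}\qquad\text{or}\qquad\theta''=\tfrac1n\operatorname{tr}\{V_1^{-1}\operatorname{diag}(1,C'')\},$$
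according to the mixture component. Both numbers are bounded. Their difference $\theta''-\theta'$ is bounded below by a positive constant, because $C''-C'\succeq2I_p$. Up to $O(n^{-1/2})$, the matrix $V_1$ is therefore block diagonal with lower block $\alpha I_p+\beta B$, where
$$\alpha\asymp1,\qquad\beta=\eta(1-\eta)\Big(\frac1{1+\theta'}-\frac1{1+\theta''}\Big)\asymp\eta.$$

We may take $V_2$ to be the image of $V_1$ under the exchange of the two halves of the coordinates. Then $|V_1|=|V_2|$. For $z\sim N(0,C')$,
$$w^T(V_2^{-1}-V_1^{-1})w=\frac{2\beta}{\alpha^2-\beta^2}\,z^TBz+O_P(\sqrt p),\qquad z^TBz=\eta p+O_P(\sqrt p).$$
So $\ell_2(z)-\ell_1(z)\ge C^{-1}\eta^2p=C^{-1}p^{3/4}$ with probability tending to one. The other mixture component has weight $\eta\to0$. Theorem 3.1 and symmetry give $R^J\to0$. ∎

## References

1. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
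2. M. Aoshima and K. Yata. High-dimensional quadratic classifiers in non-sparse settings. arXiv:1503.04549.
3. Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18, 2008.
4. F. Benaych-Georges and R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.* 20, 2016.
5. D. Bilyk, D. Ferizović, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk. Potential theory with multivariate kernels. *Math. Z.* 301, 2022.
6. T. T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* 49, 2021.
7. N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19, 2009.
8. K. Elkhalil, A. Kammoun, R. Couillet, T. Al-Naffouri and M.-S. Alouini. A large dimensional study of regularized discriminant analysis. *IEEE Trans. Signal Process.* 68, 2020.
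9. V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
10. C. A. T. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.* 140, 2014.
11. R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761.
12. S. Geisser. Posterior odds for multivariate normal classifications. *J. R. Stat. Soc. B* 26, 1964.
13. T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 2007.
14. J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.
15. M. Leutbecher and S. Baran. Ensemble size dependence of the logarithmic score for forecasts issued as multivariate normal distributions. arXiv:2405.13400.
16. M. A. Moran and B. J. Murphy. A closer look at two alternative methods of statistical discrimination. *Appl. Statist.* 28, 1979.
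17. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.
18. C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. *ICML*, 2025.
19. G. Pan. Comparison between two types of large sample covariance matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.
20. L. Pronzato, H. Wynn and A. Zhigljavsky. An extended generalised variance, with applications. arXiv:1411.6428.
21. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.
22. H. Sifaou, A. Kammoun and M.-S. Alouini. High-dimensional quadratic discriminant analysis under spiked covariance model. arXiv:2006.14325.
23. P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.
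24. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
25. Q. Yang and G. Cheng. Quadratic discriminant analysis under moderate dimension. arXiv:1808.10065.
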